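\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2cm]{geometry}
\usepackage{amsthm,amssymb,amsmath,mathtools}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\DeclareMathOperator{\Int}{int}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hb}[1]{\mathbb{H}_{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{massumption}{Main Assumption}

\title{A short derivation of explicit formulae for extremals in left--invariant sub--Finsler problems on Heisenberg groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short self-contained proof of Lokutsievskiy's theorem, which lists all extremals of a left--invariant sub--Finsler problem on $\Hb{2n+1}$ whose set of unit velocities has generalized spherical coordinates. The answer is written in the functions of convex trigonometry, but we need only their definition, Fermat's rule, and the formula for the area of a sector. Both directions of the theorem are obtained from one chain of equivalences. No smoothness, strict convexity, or symmetry is assumed.
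\end{abstract}

\section*{Introduction}

The study of sub--Finsler geodesics on the Heisenberg group $\Hb{3}$ goes back to Busemann~\cite{Busemann} (1947), who showed that the isoperimetric curves of a normed plane bound rotated copies of the polar set of the unit ball. Berestovskii~\cite{Berestovskii} (1994) found all geodesics on $\Hb{3}$ from the Pontryagin maximum principle (PMP), and Noskov~\cite{Noskov} (2008) gave an elementary derivation. Later Lokutsievskiy~\cite{CT1} introduced convex trigonometry and used it to write these geodesics in closed form.

In higher dimensions, Lokutsievskiy~\cite[Theorem~4]{L} (2020) found all extremals on $\Hb{2n+1}$ for sets of unit velocities that are assembled from $n$ planar convex sets. His theorem covers the $L_p$ balls and, after a symplectic change of variables, all left--invariant sub--Riemannian structures. We know of no other proof of it for $n\ge2$.

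The proof in~\cite{L} rests on three theorems of convex trigonometry from~\cite{CT1,CT2}: the Pythagorean identity, the polar change of coordinates, and the differentiation theorem, which is established by an analysis of one-sided tangents. The last one is applied three times: to find $n$ first integrals, to integrate the horizontal equations, and to check the converse statement. Corners need extra care here, because for $n\ge2$ a generalized angle can stay at a point of non-differentiability for a positive time.

In the present paper, we prove the same theorem without quoting these results. The simplification comes from three observations.
\begin{enumerate}
\item Fermat's rule gives the derivative of a support function along a curve in terms of \emph{every} supporting point at once. This one line yields the first integrals and also the converse statement. It replaces the differentiation theorem, and corners need no separate treatment.
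\item The generalized angle is a $C^1$ function of the usual polar angle, however irregular the convex set is. So its rate of change is found by the ordinary chain rule.
\item The adjoint equation can be solved before anything else. When the vertical multiplier is nonzero, all coordinates of an extremal, including $z$, are then affine functions of the covector and of time, and no trigonometric expression has to be integrated.
\end{enumerate}

The separate tools are known; what we add is the way they are combined. From~\cite{L} we keep the maximization of the Hamiltonian in two stages. The use of Fermat's rule is the standard argument for the chain rule of convex analysis (see Brezis~\cite[Lemme~3.3]{Brezis}). Formulae~\eqref{eq:sector} and~\eqref{eq:angle} below appear in~\cite[Section~2]{CT1}, where the former is deduced from the latter; we go in the opposite direction. The affine relation between the covector and the horizontal coordinates can be found in Balogh and Calogero~\cite[(3.13)]{BC} and, for $n=1$, in~\cite[Section~4]{CT1}. The relation for $z$ is an instance of the dilation identity of Le~Donne and Paddeu~\cite[(5)]{LP}. All of these are proved below in the form in which we use them.

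The problem is stated in Sec.~\ref{sec:problem}, and Sec.~\ref{sec:ct} contains the planar part of the argument. Theorem~\ref{thm:main} is stated and proved in Sec.~\ref{sec:formulae}. An example with a corner is given in Sec.~\ref{sec:l1}.

\section{Main assumption and extremals on Heisenberg groups}
\label{sec:problem}

We write points of $\Hb{2n+1}$ as $(w,z)$, where $w=(w_1,\ldots,w_n)$, $w_i=(x_i,y_i)\in\R^2$, and $z\in\R$. Covectors are identified with vectors by the standard scalar product. Let $J(x,y)=(-y,x)$ be the rotation of $\R^2$ by a right angle; on $\R^{2n}$ it acts on each $w_i$ separately. The group law is $(w,z)\cdot(w',z')=(w+w',z+z'+\frac12\langle Jw,w'\rangle)$. The left--invariant sub--Finsler problem with a set of unit velocities $U\subset\R^{2n}$ is to reach a given point in the least time $T$ along a Lipschitz trajectory of the system
\begin{equation}
\label{eq:problem}
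\dot w=u\in U,\qquad \dot z=\tfrac12\langle Jw,u\rangle,\qquad w(0)=0,\quad z(0)=0.
\end{equation}
If $\psi\in\R^{2n}$ and $\gamma\in\R$ are conjugate to $w$ and $z$, then the Pontryagin function is
\[
\mathcal H=\langle\psi+\tfrac\gamma2Jw,\,u\rangle.
\]

\begin{definition}
A trajectory of~\eqref{eq:problem} on $[0;T]$ is an extremal if there is a nonzero Lipschitz covector $(\psi(t),\gamma(t))$ such that, for a.e.\ $t$, we have $\dot\psi=-\mathcal H_w$ and $\dot\gamma=-\mathcal H_z$, and the control $u(t)$ maximizes $\mathcal H$ over $U$.\footnote{PMP also asserts that the maximum is a non-negative constant (see~\cite[Chapter~12]{AS}). Including this in the definition changes nothing: in the proof of Theorem~\ref{thm:main}, the maximum turns out to be $s_\Xi(A)\ge0$.}
\end{definition}

For a compact set $K$, let $s_K(p)=\max_{e\in K}\langle p,e\rangle$ be its support function. The Minkowski functional of a set $\Omega$ is denoted by $\mu_\Omega$. We work under the hypothesis of~\cite{L}.

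\begin{massumption}
The set of unit velocities has the form
\[
U=\{(u_1,\ldots,u_n):\ \mu(\mu_{\Omega_1}(u_1),\ldots,\mu_{\Omega_n}(u_n))\le1\}.
\]
Here each $\Omega_i\subset\R^2$ is convex and compact, $0\in\Int\Omega_i$, and $\mu:\R^n_+\to\R_+$ is continuous, convex, positively homogeneous, non-decreasing\footnote{The word ``decreasing'' at this place in~\cite{L} is a misprint, since $\mu(0)=0$.} in each argument, and vanishes only at $0$.
\end{massumption}

The set $\Xi=\{\lambda\in\R^n_+:\mu(\lambda)\le1\}$ is convex and compact. Any $u_i\in\R^2$ can be written as $\lambda_ie_i$ with $\lambda_i\ge0$ and $e_i\in\partial\Omega_i$, and then $\lambda_i=\mu_{\Omega_i}(u_i)$. Hence
\begin{equation}
\label{eq:U}
U=\{(\lambda_1e_1,\ldots,\lambda_ne_n):\ \lambda\in\Xi,\ e_i\in\partial\Omega_i\}.
\end{equation}

\section{Convex trigonometry from the definitions}
\label{sec:ct}

In this section, $\Omega$ is a planar convex compact set with $0\in\Int\Omega$. The function $s_\Omega$ is Lipschitz and is positive outside the origin. The polar set is $\Omega^\circ=\{p:s_\Omega(p)\le1\}$. For $p\in\R^2$, we denote the set of supporting points by
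\[
F_\Omega(p)=\{e\in\partial\Omega:\ \langle p,e\rangle=s_\Omega(p)\}.
\]
It is never empty and does not contain $0$. Note that $F_\Omega(0)=\partial\Omega$.

\begin{definition}[see~\cite{CT1}]
Let a point $P_\theta$, $\theta\in\R$, run counterclockwise around $\partial\Omega$ so that $P_0$ lies on the positive horizontal half-axis and the radius vector sweeps the oriented area $\theta/2$ between $P_0$ and $P_\theta$. Its coordinates are called $\cos_\Omega\theta$ and $\sin_\Omega\theta$. The same construction for $\Omega^\circ$ gives $Q_{\theta^\circ}=(\cos_{\Omega^\circ}\theta^\circ,\sin_{\Omega^\circ}\theta^\circ)$. The notation $\theta\xleftrightarrow{\Omega}\theta^\circ$ means that the covector $Q_{\theta^\circ}$ supports $\Omega$ at $P_\theta$, that is, $P_\theta\in F_\Omega(Q_{\theta^\circ})$.
\end{definition}

In the usual polar coordinates, $\partial\Omega^\circ$ is given by the positive periodic Lipschitz function $\rho(\varphi)=1/s_\Omega(\cos\varphi,\sin\varphi)$. So, by the formula for the area of a sector, the definition says that
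\begin{equation}
\label{eq:sector}
Q_{\Theta(\varphi)}=\rho(\varphi)(\cos\varphi,\sin\varphi),\qquad\text{where}\quad\Theta(\varphi)=\int_0^\varphi\rho^2(\sigma)\,d\sigma.
\end{equation}
The function $\Theta$ is a bi-Lipschitz $C^1$ bijection of $\R$. In particular, $Q_{\theta^\circ}$ is Lipschitz in $\theta^\circ$.

Let $p:[0;T]\to\R^2$ be a Lipschitz curve, and put $r(t)=s_\Omega(p(t))$. We need two identities. First, for a.e.\ $t$,
\begin{equation}
\label{eq:radius}
\dot r=\langle\dot p,e\rangle\qquad\text{for all }e\in F_\Omega(p).
\end{equation}
Indeed, suppose that the Lipschitz functions $p$ and $r$ are differentiable at $t\in(0;T)$, and let $e\in F_\Omega(p(t))$. The function $\tau\mapsto r(\tau)-\langle p(\tau),e\rangle$ is non-negative and vanishes at $\tau=t$. By Fermat's rule, its derivative at $t$ is zero.

Second, let $p$ avoid the origin. By~\eqref{eq:sector}, the continuous functions $\theta^\circ(t)$ with $p=rQ_{\theta^\circ}$ are exactly the functions $\Theta(\varphi(t))$, where $\varphi(t)$ is a continuous branch of the polar angle of $p(t)$. Thus such a function $\theta^\circ$ exists, is determined by its initial value, and is Lipschitz. Since $|p|=r\rho(\varphi)$, for a.e.\ $t$ we have
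\begin{equation}
\label{eq:angle}
r^2\dot\theta^\circ=r^2\rho^2(\varphi)\,\dot\varphi=|p|^2\dot\varphi=\langle\dot p,Jp\rangle.
\end{equation}

\begin{proposition}
\label{prop:plane}
Let $p:[0;T]\to\R^2$ be a Lipschitz curve with $p(0)=AQ_{\theta_0^\circ}$, $A\ge0$, and let $\ell:[0;T]\to\R$ be bounded and measurable. The inclusion
\begin{equation}
\label{eq:inclusion}
\dot p\in\ell\,JF_\Omega(p)\qquad\text{for a.e.\ }t
\end{equation}
is equivalent to
\begin{equation}
\label{eq:solution}
\begin{cases}
p\equiv0\ \text{ and }\ \ell=0\text{ a.e.},&\text{if }A=0;\\[2pt]
p(t)=AQ_{\theta^\circ(t)}\ \text{ with }\ \theta^\circ(t)=\theta_0^\circ+\frac1A\int_0^t\ell(\tau)\,d\tau,&\text{if }A>0.
\end{cases}
\end{equation}
\end{proposition}

\begin{proof}
Each of the two conditions implies $r\equiv A$. For~\eqref{eq:solution} this is obvious, and for~\eqref{eq:inclusion} it follows from~\eqref{eq:radius}, because $\langle Je,e\rangle=0$. So we may assume that $r\equiv A$.

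If $A=0$, then $p\equiv0$, and~\eqref{eq:inclusion} means that $\ell=0$ a.e., since $0\notin F_\Omega(0)$.

If $A>0$, write $p=AQ_{\theta^\circ}$ with $\theta^\circ$ Lipschitz and $\theta^\circ(0)=\theta^\circ_0$. For a.e.\ $t$ and every $e\in F_\Omega(p)$, identity~\eqref{eq:radius} gives $\dot p\perp e$. Hence $\dot p=cJe$ for some number $c$, and~\eqref{eq:angle} gives $A^2\dot\theta^\circ=c\langle e,p\rangle=cA$. Thus
\[
\dot p=A\dot\theta^\circ Je\qquad\text{for all }e\in F_\Omega(p).
\]
Therefore~\eqref{eq:inclusion} holds if and only if $A\dot\theta^\circ=\ell$ a.e., which is~\eqref{eq:solution}.
\end{proof}

\section{Explicit formulae for extremals}
\label{sec:formulae}

Recall that the subdifferential of the support function of the convex compact set $\Xi$ is the set of maximizers, $\partial s_\Xi(A)=\argmax_{\lambda\in\Xi}\langle A,\lambda\rangle$ (see~\cite[Corollary~23.5.3]{Rockafellar}).

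\begin{theorem}[{Lokutsievskiy~\cite[Theorem~4]{L}}]
\label{thm:main}
Let the main assumption hold. Consider the following data:
\begin{itemize}
\item a number $\gamma\in\{0,\pm1\}$ and a vector $A\in\R^n_+$ with $(\gamma,A)\ne0$;
\item an angle $\theta_{i0}^\circ\in\R$ for every index $i$ with $A_i>0$;
\item a measurable map $\lambda:[0;T]\to\partial s_\Xi(A)$ such that $\lambda_i\equiv0$ whenever $\gamma\ne0$ and $A_i=0$.
\end{itemize}
A curve $(x(t),y(t),z(t))$ is an extremal of~\eqref{eq:problem} if and only if, for some such data, it has the form described below.
\begin{enumerate}
\item\label{item:nonzero} Case $\gamma\ne0$. If $A_i=0$, then $x_i\equiv y_i\equiv0$. If $A_i>0$, then
\[
x_i=\gamma A_i(\sin_{\Omega_i^\circ}\theta_i^\circ-\sin_{\Omega_i^\circ}\theta_{i0}^\circ),\qquad
y_i=\gamma A_i(\cos_{\Omega_i^\circ}\theta_{i0}^\circ-\cos_{\Omega_i^\circ}\theta_i^\circ)
\]
with $\theta_i^\circ=\theta_{i0}^\circ+\frac{\gamma}{A_i}\int_0^t\lambda_i(\tau)\,d\tau$. The last coordinate is given by
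\[
2z=\gamma s_\Xi(A)t+\sum_{i:A_i>0}A_i^2\left(\sin_{\Omega_i^\circ}\theta_{i0}^\circ\cos_{\Omega_i^\circ}\theta_i^\circ-\cos_{\Omega_i^\circ}\theta_{i0}^\circ\sin_{\Omega_i^\circ}\theta_i^\circ\right).
\]
\item\label{item:zero} Case $\gamma=0$. We have
\[
x_i=\int_0^t\lambda_i\cos_{\Omega_i}\theta_i\,d\tau,\qquad
y_i=\int_0^t\lambda_i\sin_{\Omega_i}\theta_i\,d\tau,\qquad
z=\frac12\int_0^t\sum_i(x_i\dot y_i-\dot x_iy_i)\,d\tau.
\]
Here $\theta_i(t)$ are measurable functions, and the only restriction on them is that $\theta_i(t)\xleftrightarrow{\Omega_i}\theta_{i0}^\circ$ when $A_i>0$.
\end{enumerate}
\end{theorem}

We make two comments before the proof. All curves listed in the theorem start at the identity and are Lipschitz, since $\lambda$ is bounded and $\cos_{\Omega_i^\circ}$, $\sin_{\Omega_i^\circ}$ are Lipschitz. Also, it does not matter whether the restrictions on $\lambda(t)$ and $\theta_i(t)$ are imposed for all $t$ or for a.e.\ $t$. They do not depend on time, so on an exceptional null set one can use the values from any non-exceptional instant.

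\begin{proof}[Proof of Theorem~\ref{thm:main}]
We write $F_i$, $P^i$, and $Q^i$ for the objects of Sec.~\ref{sec:ct} built from $\Omega_i$.

The adjoint equations are $\dot\gamma=0$ and $\dot\psi=\frac\gamma2J\dot w$. Their solutions are $\gamma=\mathrm{const}$ and $\psi=a+\frac\gamma2Jw$ with $a\in\R^{2n}$. Hence
\[
\mathcal H=\langle p,u\rangle,\qquad\text{where}\quad p=a+\gamma Jw.
\]
Multiplying the covector by a positive number, we make $\gamma\in\{0,\pm1\}$. We write $a_i=A_iQ^i_{\theta_{i0}^\circ}$ with $A_i=s_{\Omega_i}(a_i)$; the angle plays no role if $A_i=0$. The covector is nonzero exactly when $(\gamma,A)\neq0$.

Put $r_i=s_{\Omega_i}(p_i)$ and $r=(r_1,\ldots,r_n)$. For $u\in U$ written as in~\eqref{eq:U}, we have
\begin{equation}
\label{eq:max}
\langle p,u\rangle=\sum_i\lambda_i\langle p_i,e_i\rangle\le\sum_i\lambda_ir_i\le s_\Xi(r).
\end{equation}
The first inequality is an equality iff $u_i\in\lambda_iF_i(p_i)$ for all $i$, and the second one iff $\lambda\in\partial s_\Xi(r)$. These requirements can be met together, so they describe the maximizers of $\mathcal H$. Along a trajectory, $\lambda_i=\mu_{\Omega_i}(\dot w_i)$ is measurable. Thus a Lipschitz curve starting at the identity is an extremal if and only if, for some $(a,\gamma)$ as above and some measurable $\lambda:[0;T]\to\Xi$, we have a.e.
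\[
\text{(a)}\ \ \dot w_i\in\lambda_iF_i(p_i)\ \text{ for all }i;\qquad
\text{(b)}\ \ \lambda\in\partial s_\Xi(r);\qquad
\text{(c)}\ \ 2\dot z=\langle Jw,\dot w\rangle.
\]

Let $\gamma=0$. Then $p\equiv a$ and $r\equiv A$. By definition, $F_i(a_i)$ consists of the points $P^i_\theta$ with $\theta\xleftrightarrow{\Omega_i}\theta_{i0}^\circ$ if $A_i>0$, and of all points $P^i_\theta$ if $A_i=0$. So (a)--(c) are item~\ref{item:zero} in differential form. To get a measurable $\theta_i(t)$, take the least non-negative generalized angle of the point $\dot w_i/\lambda_i\in\partial\Omega_i$ where $\lambda_i>0$, and one fixed admissible angle where $\lambda_i=0$.

Let $\gamma=\pm1$. Since $\dot p_i=\gamma J\dot w_i$, condition (a) is inclusion~\eqref{eq:inclusion} for each $p_i$ with $\ell=\gamma\lambda_i$. By Proposition~\ref{prop:plane}, it is equivalent to
\[
p_i\equiv0\ \text{ and }\ \lambda_i=0\text{ a.e.}\quad\text{if }A_i=0;\qquad\qquad
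p_i=A_iQ^i_{\theta_i^\circ}\quad\text{if }A_i>0,
\]
with $\theta_i^\circ$ as in the theorem. As $w=\gamma J(a-p)$, these are exactly the formulae for $x_i$ and $y_i$ in item~\ref{item:nonzero}, together with the vanishing condition on $\lambda_i$. Given (a), we have $r\equiv A$, so (b) means that $\lambda\in\partial s_\Xi(A)$. Given (a) and (b), we have $\langle p,\dot w\rangle=s_\Xi(A)$ by~\eqref{eq:max}. Since $Jw=\gamma(p-a)$, condition (c) then reads $2\dot z=\gamma s_\Xi(A)-\gamma\langle a,\dot w\rangle$, or equivalently
\[
2z=\gamma s_\Xi(A)t-\gamma\langle a,w\rangle=\gamma s_\Xi(A)t+\sum_i\langle a_i,Jp_i\rangle.
\]
This is the formula for $z$ in item~\ref{item:nonzero}. Every step was an equivalence, so both directions are proved.
\end{proof}

\begin{remark}
Monotonicity of $\mu$ was not used, and its convexity served only to write the set of maximizers as $\partial s_\Xi(A)$. So the theorem holds for every set $U$ of the form~\eqref{eq:U} with a nonempty compact $\Xi\subset\R^n_+$, if $\partial s_\Xi(A)$ is replaced by $\argmax_{\lambda\in\Xi}\langle A,\lambda\rangle$.
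\end{remark}

\section{Case \texorpdfstring{$L_1$}{L1}: an angle that stops at a corner}
\label{sec:l1}

For the applications of Theorem~\ref{thm:main}, we refer the reader to~\cite[Sections~4--6]{L}. Here we only illustrate the behaviour at corners mentioned in the introduction.

Let $n=2$ and let $U$ be the unit $L_1$ ball in $\R^4$. Then $\mu(\lambda)=\lambda_1+\lambda_2$ and $\Omega_i^\circ=[-1;1]^2$. Hence $Q_{\theta^\circ}=(1,\theta^\circ)$ for $\theta^\circ\in[0;1]$, and $Q_{\theta^\circ}=(2-\theta^\circ,1)$ for $\theta^\circ\in[1;3]$. Take $\gamma=1$, $A=(1,1)$, and $\theta_{10}^\circ=\theta_{20}^\circ=0$. The set $\partial s_\Xi(A)$ is the whole segment between $(1,0)$ and $(0,1)$, so we may put
\[
\lambda(t)=(1,0)\ \text{ for }t\in[0;1]\cup[2;3]\qquad\text{and}\qquad\lambda(t)=(0,1)\ \text{ for }t\in(1;2).
\]
The resulting extremal moves for a unit of time in each of the directions $x_1$, $x_2$, $y_1$, in this order, and $2z=\max\{0,t-2\}$.

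On the whole interval $[1;2]$, we have $\theta_1^\circ=1$, and neither $\cos_{\Omega_1^\circ}$ nor $\sin_{\Omega_1^\circ}$ is differentiable at this angle. Thus a formula that is valid for a.e.\ angle need not apply at a.e.\ instant. Identities~\eqref{eq:radius} and~\eqref{eq:angle} are statements about a.e.\ instant from the outset, which is why such extremals required no special attention above.

\end{document}
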